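\documentclass[12pt]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\Gbf}{\mathbf{G}}
\newcommand{\size}{[\![\mathbf{G}]\!]}
\newcommand{\Prob}{\mathbf{Prob}}
\newcommand{\ikd}{\mathbf{k}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\II}{\mathsf{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Xcal}{\mathcal{X}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\rk}{rk}

\title[A Krull--Schmidt theorem for tropical diagrams]
{A Krull--Schmidt theorem for tropical diagrams of probability spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that for every indexing category the tropical cone of Matveev and
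Portegies is a lattice cone. Any two tropical diagrams have a greatest common
summand, any two decompositions of a tropical diagram have a common refinement,
and the cone is linearly isomorphic to the positive cone of an $L^1$-space.
Moreover, the tropical class of a finite diagram whose initial space has $N$
atoms is a unique positive combination of at most $N-1$ prime tropical diagrams.
This gives unique factorization, up to asymptotic equivalence, for the joint
distribution of any finite number of finite-valued random variables.
\end{abstract}
\maketitle

\section{Introduction}

Matveev and Portegies \cite{MP18,MP19a} proposed to study information
optimization problems through the large-scale geometry of diagrams of
probability spaces. For each indexing category $\Gbf$ they constructed the
\emph{tropical cone} $\Prob[\Gbf]$, a closed convex cone in a Banach space, in
which addition comes from the independent product. Two finite diagrams define
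the same point of it when their $n$-th powers are isomorphic up to an error of
entropy $o(n)$.

The hope behind the construction is that the entropic cone, which is not even
polyhedral \cite{Mat07}, is the shadow of an object with simple structure. As
far as we know, the convex structure of $\Prob[\Gbf]$ has been described in the
literature only for chains \cite[Section~6]{MP19a}, where it is a
finite-dimensional simplicial cone. We prove that it is always simplicial, in
the sense appropriate to infinite dimensions.

Call $E\in\Prob[\Gbf]$ a \emph{summand} of $A$, and write $E\le A$, if
$A-E\in\Prob[\Gbf]$. Denote by $\Ent A$ the entropy of the initial space of $A$.

\begin{theorem}\label{t:lattice}
Let $\Gbf$ be any indexing category.
\begin{enumerate}
\item Any two tropical $\Gbf$-diagrams have a greatest common summand.
\item If $A+B=C+D$ in $\Prob[\Gbf]$, then there are $P,P',Q,Q'\in\Prob[\Gbf]$ with
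\begin{equation}\label{e:refine}
A=P+Q,\quad B=P'+Q',\quad C=P+Q',\quad D=P'+Q.
\end{equation}
\item The cone $\Prob[\Gbf]$ is linearly isomorphic to the cone of non-negative
functions in some space $L^1(\nu)$, with $\Ent$ corresponding to the integral.
\end{enumerate}
\end{theorem}

A tropical diagram $P$ is \emph{prime} if $\Ent P=1$ and every summand of $P$ is
a multiple of $P$.

\begin{theorem}\label{t:primes}
Let $\Xcal$ be a $\Gbf$-diagram of finite probability spaces whose initial space
has $N$ atoms. Then its tropical class can be written as
\[
[\Xcal]=\lambda_1P_1+\dots+\lambda_rP_r,\qquad r\le N-1,
\]
with distinct primes $P_j$ and real $\lambda_j>0$. There is no other expression
of $[\Xcal]$ as a finite positive combination of distinct primes, up to order.
\end{theorem}

Thus two finite diagrams are asymptotically equivalent exactly when they contain
the same primes with the same multiplicities. The bound $N-1$ is attained by
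chains. We also show that refinement is stable under small errors, uniformly in
the cardinalities of the spaces (Corollary~\ref{c:stable}).

Both theorems are specific to the tropical setting. Before tropicalization,
unique factorization fails already for single spaces. The identity
$(1+t+t^2)(1+t^3)=(1+t)(1+t^2+t^4)$, used for posets in \cite{NH50}, gives two
different factorizations of the space with weights proportional to
$1,2,4,\dots,32$. After projection to entropies it fails again: the entropic
cone of three variables has eight extreme rays in dimension seven.

There are some things the theorems do not provide. We do not list the primes,
and we do not know whether every tropical diagram is an integral of primes. The
isomorphism with an $L^1$-cone concerns the convex structure, and is not claimed
to preserve the distance.

The question of when two diagrams are asymptotically equivalent is raised in
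\cite{MP17}. For pairs of memoryless sources, a related isomorphism problem was
studied by Marton \cite{Mar83}, and additive invariants of pairs beyond entropy
are developed in \cite{MR26}. In algebra, the ancestors of our results are the
Krull--Remak--Schmidt theorem and the refinement and cancellation theorems for
relational structures \cite{Has51,CJT64,Lov67,McK71}. Those results concern exact
isomorphisms, and their proofs add morphisms, count them, or evaluate them on
special configurations of points. An asymptotic equivalence gives control over
typical points only.

Our method is to regard an approximate isomorphism between $A\otimes B$ and
$C\otimes D$ as a reversible gate, and to build the summands from circuits of
such gates. The main tool is a min--max theorem: the only obstruction to moving
information through a circuit is a quotient compatible with the gate. It is a
non-linear, entropic analogue of the description of non-commutative rank by
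shrunk subspaces \cite{FR04}, and its proof is inspired by Wong sequences
\cite{IKQS15}. The quotient is extracted by a form of the double Markov argument
\cite{CK11,MMRV02}. We then send information back and forth between $A$ and $C$,
as in Fitting's lemma. The part that survives is $P$, and the part that is lost
is $Q$.

Section~\ref{s:cone} recalls the tropical cone and proves an estimate for
conditioning. Section~\ref{s:circuits} introduces circuits, and
Section~\ref{s:minmax} contains the min--max theorem. The summands are
constructed in Section~\ref{s:split}. We prove Theorem~\ref{t:lattice} in
Section~\ref{s:lattice} and Theorem~\ref{t:primes} in Section~\ref{s:primes}.

\section{The tropical cone}\label{s:cone}

\subsection{Diagrams and distances}
Fix an indexing category $\Gbf$, with $\size$ objects and initial object $0$. We
view a $\Gbf$-diagram $X$ as a finite-valued random variable $X=X_0$ together with
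its functions $X_i$, $i\in\Gbf$. The intrinsic and asymptotic entropy distances are
\[
\ikd(X,Y)=\min\sum_{i\in\Gbf}\big(H(X_i|Y_i)+H(Y_i|X_i)\big),\qquad
\kappa(X,Y)=\lim_{n\to\infty}\frac1n\ikd(X^n,Y^n),
\]
where the minimum is over couplings of $X_0$ and $Y_0$.

We use the following results of \cite{MP19a}, summarized in
\cite[Theorem~2.2]{MP19b}. The set $K:=\Prob[\Gbf]$ is a closed convex cone in a
Banach space $\mathbf B$. The map $X\mapsto[X]$ from diagrams to $K$ has dense
image, takes tensor products to sums, and satisfies $\|[X]-[Y]\|=\kappa(X,Y)$.
The entropies $H(X_i)$ extend to continuous linear functions on $K$. Since
$\|[X]\|=\sum_iH(X_i)$, we have
\begin{equation}\label{e:norm}
\Ent A\le\|A\|\le\size\cdot\Ent A\qquad(A\in K).
\end{equation}

\subsection{Conditioning}
For a finite-valued $V$ coupled with $X$ put, as in \cite{MP19b},
\[
[X|V]:=\sum_vp(v)\,[X|v]\in K.
\]
This is additive over independent pairs $(X,V)$. It does not change if a variable
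independent of $(X,V)$ is adjoined to $V$. The second estimate below appears in
\cite[Corollary~3.5]{MP19b} for $V$ a space of the diagram.

\begin{lemma}\label{l:cond}
For jointly distributed $X$, $Y$ and $V$,
\begin{enumerate}
\item $\big\|[X|V]-[Y|V]\big\|\le\sum_i\big(H(X_i|Y_i,V)+H(Y_i|X_i,V)\big)$;
\item $\big\|[X]-[X|V]\big\|\le2\size\cdot I(X;V)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim follows from $\kappa\le\ikd$ and convexity of the norm.

For the second, let $R>I(X;V)$ and draw $N=\lceil e^{nR}\rceil$ independent
samples $v^1,\dots,v^N$ of $V^n$. By the soft covering lemma \cite{Wyn75,Cuf13},
the expected total variation distance between the law of $X^n$ and the average
of the laws of $X^n|v^j$ tends to zero. The diagram $X^n|v^j$ differs from
$Y(n):=\bigotimes_v(X|v)^{\lfloor np(v)\rfloor}$ by $O(\sqrt n)$ tensor factors in
expectation. So we can fix the samples in such a way that the total variation
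distance is $o(1)$ and the average of $\ikd(X^n|v^j,Y(n))$ is $o(n)$.

Choose $j$ uniformly and couple $X^n|v^j$ optimally with $Y(n)$. Forgetting $j$
increases each conditional entropy by at most $\ln N$. Correcting the law to that
of $X^n$ costs $o(n)$, by Fano's inequality. Hence
$\ikd(X^n,Y(n))\le2\size nR+o(n)$, while $\frac1n[Y(n)]\to[X|V]$.
\end{proof}

\subsection{The ultrapower}
Fix a non-principal ultrafilter $\omega$ on $\mathbb N$. Let $K^\omega$ be the cone
of classes of bounded sequences from $K$ in the Banach ultrapower
$\mathbf B^\omega$. It contains $K$, and \eqref{e:norm} holds in it.

We will use the following \emph{diagonal argument}. Suppose that for each $j$ some
choice can be made with error at most $1/j$ at all indices $n$ in a set
$\mathcal N_j\in\omega$. At index $n$, use the largest $j\le n$ with
$n\in\mathcal N_j$. The resulting error has $\omega$-limit zero.

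\section{Circuits}\label{s:circuits}

\subsection{Models}
Fix integers $s_n\to\infty$. From now on random variables are sequences indexed
by $n$, and
\[
\HH:=\lim_\omega H/s_n,\qquad \II:=\lim_\omega I/s_n.
\]
We say that $\xi$ \emph{determines} $\zeta$ if $\HH(\zeta|\xi)=0$.

A \emph{type} is a sequence $Z=(Z(n))$ of diagrams with $H(Z(n))=O(s_n)$. A
\emph{word} is a finite list of types, which we identify with their tensor
product. A word $Z$ represents the element $[Z]:=([Z(n)]/s_n)_n$ of $K^\omega$. We
define $[Z|V]$ in the same way, and Lemma~\ref{l:cond} holds with $\HH$ and $\II$.

A \emph{gate} from a word $U$ to a word $U'$ is a sequence of couplings in which
$U_i$ and $U'_i$ determine each other for every $i\in\Gbf$. Its \emph{mirror image}
is the same coupling, read from $U'$ to $U$.

A \emph{model} consists of $(s_n)$, finitely many types, and a set of gates closed
under mirror images. One gate $U\to U'$, in which every type occurs exactly once,
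is called the \emph{main gate}. The model is \emph{plain} if the main gate and its
mirror image are the only gates. For words $X,Y$ we denote by $X-Y$ the
difference of their vectors of multiplicities of types, and by $|X-Y|$ its
Euclidean norm.

A \emph{circuit} is a finite acyclic arrangement of gates, independent of $n$,
joined by wires labelled with types. The input wires are independent. Each gate
draws its outputs from their conditional law given its inputs, using fresh
randomness. By induction, the wires on any cut, and in particular the outputs,
are independent and have the laws of their types. By Bayes' rule, the mirror
image of a circuit has the same joint law of wires as the circuit itself.

A \emph{power} of a model is obtained by choosing positive integers $M_n$,
replacing $s_n$ by $M_ns_n$, and replacing all types and gates by their $M_n$-th
tensor powers. This changes neither the elements $[Z]$ nor the normalized
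entropies in a circuit. Finitely many powers have a common further power.

\subsection{Congruences, windows and flags}
Let $\theta$ assign to each type $Z$ a sequence $\theta Z$ of functions of $Z$. We
apply $\theta$ to words wire by wire. It is \emph{compatible} with a gate $U\to U'$
if $\theta U$ and $\theta U'$ determine each other, and it is a \emph{congruence}
if it is compatible with all gates. In that case, $\theta$ of any wire of a
circuit is determined by $\theta$ of the inputs, and also by $\theta$ of the
outputs. A congruence induces a congruence on every power.

Each $i\in\Gbf$ gives a congruence $Z\mapsto Z_i$, and constant functions give the
trivial congruence. Write $\sigma\le\tau$ if $\tau Z$ determines $\sigma Z$ for all
types $Z$. Such a pair of congruences $w=(\sigma,\tau)$ is a \emph{window}, and we put
\[
h_w(Z):=\HH(\tau Z|\sigma Z).
\]
The function $h_w$ is additive and takes equal values on the input and the output
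of a circuit. We also regard it as a vector indexed by the types.

A \emph{flag} is a finite increasing chain of congruences from the trivial one to
$Z\mapsto Z_0$. We identify it with its set of windows of consecutive terms. It
\emph{passes through} $i$ if $Z\mapsto Z_i$ is one of the terms.

\subsection{Networks and assemblies}
A \emph{network} $f$ is a circuit whose inputs are divided into a \emph{source} $X$
and \emph{constants} $J$, and whose outputs are divided into a \emph{sink} $Y$ and
\emph{waste}. For a window $w=(\sigma,\tau)$ put
\begin{gather*}
W(f):=(\sigma X,\tau J,\tau Y),\qquad \ker f:=\HH(\tau X|W(f)),\\
\rk f:=\HH(\tau Y|\sigma X,\tau J)=h_w(X)-\ker f.
\end{gather*}
The rank does not change if $\tau J$ is replaced by $J$, because $J$ is independent
of $X$ and $(\tau X,\tau J)$ determines $\tau Y$.

A network is \emph{assembled} from networks $f_1,\dots,f_m$ if
\begin{itemize}
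\item it consists of them and possibly further gates;
\item it remains acyclic when each $f_c$ is contracted to a vertex;
\item its source and sink are the unions of those of the $f_c$.
\end{itemize}
Thus the waste of one $f_c$ may be processed and used in place of the constants
of a later one. If all $f_c$ are copies of $f$, we speak of an \emph{assembly of
$f$ of order $m$}. We allow $m=0$. An assembly of assemblies of $f$ is again an
assembly of $f$.

\begin{lemma}\label{l:mono}
Let a network with constants $J$ be assembled from networks $f_c$ with sources
$X_c$ and constants $J_c$. Let $S_c$ be a part of the sink of $f_c$, and let
$(X_c,V_c)$ be independent pairs. Then
\[
\HH(\tau S_1,\dots,\tau S_m|V_1,\dots,V_m,J)\ge\sum_c\HH(\tau S_c|V_c,J_c),
\]
where each term on the right is computed in $f_c$ alone. In particular, the rank is
at least $\sum_c\rk f_c$.
\end{lemma}

\begin{proof}
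Order the $f_c$ compatibly with the wiring and apply the chain rule. Add $J_c$ to
the conditioning in the $c$-th term. The variables $J$, $J_c$, $S_1,\dots,S_{c-1}$
and $V_{c'}$ for $c'\ne c$ are jointly independent of $(X_c,V_c)$ and of the
randomness inside $f_c$. So this term becomes $\HH(\tau S_c|V_c,J_c)$.
\end{proof}

Let $\varrho_w(f)$ be the infimum of $\frac1m\ker g$ over assemblies $g$ of $f$ of
order $m\ge1$. We say that $w$ has \emph{defect at most} $\eta$ if for every
network $f$, with source $X$ and sink $Y$,
\begin{equation}\label{e:defect}
\varrho_w(f)\le\big(h_w(X)-h_w(Y)\big)^++\eta\,|X-Y|.
\end{equation}
The defect of a flag is the sum of the defects of its windows. Defects are
preserved under passage to powers.

\section{A min--max theorem}\label{s:minmax}

Fix a window $w=(\sigma,\tau)$ and a network $f$ with source $X$ and sink $Y$, and
write $\varrho=\varrho_w(f)$. If $\theta$ is a congruence between $\sigma$ and $\tau$,
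then conditioning on $\theta$ of the source shows that
$\varrho\ge\HH(\tau X|\theta X)-\HH(\tau Y|\theta Y)$. In a plain model, the next
theorem says that this bound is attained on a power.

\begin{theorem}\label{t:minmax}
On some power of the model there is a family $\theta$, compatible with the main
gate, such that $\sigma\le\theta\le\tau$ and
\[
\HH(\tau X|\theta X)-\HH(\tau Y|\theta Y)\ge\varrho.
\]
\end{theorem}

\subsection{States}
The \emph{excess} of an assembly $g$ of $f$ of order $m$ is
$e(g):=\ker g-m\varrho\ge0$. If the waste of $g$ contains a word $Z^M$ and
$e(g)\le\delta M$, we call $V=W(g)$ a \emph{$\delta$-state on $Z^M$}. Define
\[
u(Z):=\lim_{\delta\downarrow0}\ \sup\frac1M\HH(\tau Z^M|V),
\]
where the supremum is over all $M$ and all $\delta$-states $V$ on $Z^M$.

A $\delta$-state is \emph{$\delta$-good} if $\HH(\tau Z^M|V)\ge M(u(Z)-\delta)$. Good
states exist for every $\delta>0$, and by taking disjoint copies we may replace $M$
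by any multiple.

A state determines $\sigma Z^M$. It is itself determined by $\tau Z^M$ and $\tau$ of
the other outputs, which are independent of $Z^M$. Hence
\begin{equation}\label{e:state}
\HH(\sigma Z^M|V)=0,\qquad\II(Z^M;V|\tau Z^M)=0.
\end{equation}

\begin{lemma}\label{l:wong}
The function $u$ is additive and takes equal values on the input and the output of
any circuit. Moreover, $u(X)-u(Y)\ge\varrho$.
\end{lemma}

\begin{proof}
A $\delta$-state on $(ZZ')^M$ is a $\delta$-state on both $Z^M$ and $Z'^M$. The
disjoint union of $\delta$-states on $Z^M$ and $Z'^M$ is a $2\delta$-state on
$(ZZ')^M$. This gives additivity. Appending copies of a circuit, or of its mirror
image, to the waste changes neither $W(g)$ nor $e(g)$. This gives invariance.

Let $g$ carry a $\delta$-good state on $Y^M$. Let $f'$ be an assembly of order
$l\ge1$ with $e(f')\le\delta l$, and let $J'$ be its word of constants. We may
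assume that $l$ divides $M$ and that $h_w(J')\le\delta M$.

Append $M/l$ consecutive stages to $g$. In each stage a copy of $f'$ receives a new
source $X^l$ and a word $J'$, and produces a new sink. Its waste, together with $l$
of the $M$ words $Y$ in the waste of $g$, enters a mirror image of $f'$. The latter
outputs a word $X^l$, which we discard, and the word $J'$ for the next stage. The
first $J'$ consists of new constants, and the last one is discarded.

We obtain an assembly $g'$ whose order exceeds that of $g$ by $M$. By
Lemma~\ref{l:mono}, $e(g')\le2\delta M$. Since $e(g')\ge0$,
\[
\rk g'-\rk g\le M(h_w(X)-\varrho+\delta).
\]
Condition on $W(g)$, on $\sigma$ of the new sources and on $\tau$ of the new
constants. Then $\tau$ of the inputs of the appended part has entropy at least
$M(h_w(X)+u(Y)-\delta)$, and so does $\tau$ of its outputs. The new sinks account for
$\rk g'-\rk g$ of this, and the last $J'$ for at most $\delta M$. So the discarded
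word $X^M$ satisfies
\[
\HH(\tau X^M|W(g'))\ge M(u(Y)+\varrho-3\delta).
\]
Now let $\delta\to0$.
\end{proof}

\subsection{Comparison of states}
A very good state tells us almost nothing beyond what any other state of small
excess does.

\begin{lemma}\label{l:key}
Let $g$ be an assembly whose waste contains a word $Z$, and let $\eps>0$. There is
$\delta>0$ with the following property. If a $\delta$-good state $V$ on $Z^N$ is
coupled with $N$ independent runs of $g$, conditionally independently over $Z^N$,
then
\[
\II\big(Z^N;V\,\big|\,W(g)^N\big)\le N(e(g)+\eps).
\]
\end{lemma}

\begin{proof}
Let $g$ have order $m$, constants $J$ and full output word $E$, and put $W=W(g)$.
Both sides scale when $N$ is replaced by a multiple. So we can complete $V$, by an
independent $\delta$-good state on the remaining outputs, to a $2\delta$-good state
$V^*$ on $E^N$.

Realize the $N$ runs of $g$ by appending its mirror images to $E^N$. This shows that
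$V^*$ is a $2\delta$-state on $J^N$. It is also a $2\delta$-state on the sinks
$(Y^m)^N$, and it determines $\sigma$ of all wires of the runs. For small $\delta$,
the definition of $u$ and Lemma~\ref{l:wong} give
\begin{align*}
\HH(\tau E^N|V^*,W^N)
&\ge\HH(\tau E^N|V^*)-\HH(\tau J^N|V^*)-\HH(\tau Y^{mN}|V^*)\\
&\ge N\big(u(E)-u(J)-mu(Y)-\eps\big)\\
&=N\big(mu(X)-mu(Y)-\eps\big)\ge N(m\varrho-\eps).
\end{align*}
On the other hand, $\HH(\tau E^N|W^N)=N\ker g=N(m\varrho+e(g))$. Hence
$\II(\tau E^N;V^*|W^N)\le N(e(g)+\eps)$. Since $\tau E^N$ determines $W^N$,
\eqref{e:state} allows us to replace $\tau E^N$ by $E^N$ here. The claim follows by
monotonicity of mutual information.
\end{proof}

\subsection{From states to functions}
We use the strong functional representation lemma \cite{LE18}. For finite-valued
$(Z,V)$ it provides a \emph{seed} $\zeta$, independent of $Z$, such that $V$ is a
function of $(Z,\zeta)$ and, in bits,
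\[
H(V|\zeta)\le I(Z;V)+\log_2(I(Z;V)+1)+4.
\]
Always $H(V|\zeta)\ge I(Z;V)$, so after normalization $\HH(V|\zeta)=\II(Z;V)$. If
$\zeta$ is independent of a pair $(Z,\xi)$, then $I(V;\xi|\zeta)\ge I(V;\xi)$, and
therefore
\begin{equation}\label{e:sfrl}
\HH(V|\xi,\zeta)\le\II(Z;V)-\II(V;\xi)=\II(Z;V|\xi).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:minmax}]
Let $U\to U'$ be the main gate. In this proof $o(\cdot)$ refers to $\delta\to0$.

For each type $Z$ in $U$ take a $\delta$-good state on $Z^M$, with a common $M$. Let
$g$ be the disjoint union of the corresponding assemblies, followed by $M$ copies of
the main gate. Its waste contains $U'^M$, and $e(g)=o(M)$.

For each type $Z$ in $U'$ take a $\delta$-good state $V_Z$ on $Z^L$, where $L=MN$.
Take them so good that Lemma~\ref{l:key}, with $\eps=\delta$, applies to their union
$V_{U'}$ on $(U'^M)^N$. For $Z$ in $U$, let $V_Z$ consist of $N$ copies of the state
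chosen before, so that $V_U=W(g)^N$. By Lemma~\ref{l:key} and \eqref{e:state},
\[
\II(U'^L;V_{U'}|V_U)=o(L),\qquad
\II(Z^L;V_Z)=L\big(\HH(\tau Z)-u(Z)\big)+o(L).
\]

Represent each $V_Z$ as a function of $Z^L$ and its own independent seed, and let
$\zeta$ be the list of seeds. By \eqref{e:state} and \eqref{e:sfrl},
\[
\HH(\sigma Z^L|V_Z,\zeta)=\HH(V_Z|\tau Z^L,\zeta)=0,\qquad
\HH(V_{U'}|V_U,\zeta)=o(L).
\]
Since $u(U)=u(U')$, the entropies $\HH(V_U|\zeta)$ and $\HH(V_{U'}|\zeta)$ differ by
$o(L)$. So $\HH(V_U|V_{U'},\zeta)=o(L)$ as well. Finally,
$\HH(\tau Z^L|V_Z,\zeta)=Lu(Z)+o(L)$.

For fixed $n$, each value of $\zeta$ turns the $V_Z$ into functions $\theta Z$ on the
$L$-th power. Let $a(\zeta)\ge0$ be the sum of the four kinds of error entropies
above, evaluated at this value. Let $b(\zeta)$ be the corresponding value of
$H(\tau X|\theta X)-H(\tau Y|\theta Y)$. Divide both by $Ls_n$. Then $b$ is bounded
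independently of $\delta$ and $n$.

Given $0<\eps<1$, for small $\delta$ and $\omega$-almost all $n$ we have
$\mathbb Ea\le\eps$ and $\mathbb Eb\ge\varrho-\eps$, by Lemma~\ref{l:wong}. Choose a
value of $\zeta$ at which $b-a/\sqrt\eps$ is at least its mean. At this value
$b\ge\varrho-2\sqrt\eps$ and $a=O(\sqrt\eps)$. The diagonal argument finishes the proof.
\end{proof}

\subsection{Flags of small defect}
The next statement is proved by an energy increment, as in regularity lemmas.

\begin{corollary}\label{c:flags}
For every $i\in\Gbf$ and $\eta>0$, some power of a plain model has a flag through
$i$ of defect at most $\eta$.
\end{corollary}

\begin{proof}
The length $\sum_{w\in F}|h_w|$ of a flag is at most $c:=\sum_Z\HH(Z)$. Choose $F$ with
length within $\eps$ of the supremum over all flags through $i$ in all powers.

Insert an arbitrary congruence $\theta$, on a further power, into each window
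$w=(\sigma,\tau)$ of $F$, and let $u_w$ be the vector $(\HH(\tau Z|\theta Z))_Z$. The
numbers $\eps_w:=|u_w|+|h_w-u_w|-|h_w|$ have sum at most $\eps$. The point $u_w$ lies on
an ellipsoid with foci $0$ and $h_w$. So its distance to the segment $[0,h_w]$ is at
most the minor semi-axis $\frac12\sqrt{\eps_w(2|h_w|+\eps_w)}$.

Let $\eta_w$ be the supremum of this distance over all choices of $\theta$. By the
Cauchy--Schwarz inequality, $\sum_w\eta_w\le\frac12\sqrt{\eps(2c+\eps)}$. By
Theorem~\ref{t:minmax}, the window $w$ has defect at most $\eta_w$.
\end{proof}

\section{Construction of summands}\label{s:split}

\subsection{Transfer}
Inequality \eqref{e:defect} concerns one window. A single network can serve many
windows, provided that the parts of the source and of the sink which they use are
nested in the same order. The windows need not belong to one flag.

\begin{lemma}\label{l:transfer}
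Let $w_j=(\sigma_j,\tau_j)$, $1\le j\le r$, be windows of defects at most $\eta_j$. Let
$S_1\subset\dots\subset S_r\subset Z$ and $S'_1\subset\dots\subset S'_r\subset Z'$ be
words. Let $V_j$ be coupled with $Z$ and determine $\sigma_jZ$. For each $\eps>0$ there
are $m$ and a network with source $Z^m$, sink $Z'^m$ and constants $J$ such that, for
all $j$,
\begin{multline*}
\frac1m\HH(\tau_jS_j'^m|V_j^m,J)\ge\HH(\tau_jS_j|V_j)\\
-\big(h_{w_j}(S_j)-h_{w_j}(S'_j)\big)^+-\eta_j|S_j-S'_j|-\eps.
\end{multline*}
Here the source is fed with $m$ independent copies of $(Z,V_j)$.
\end{lemma}

\begin{proof}
Start from the empty network. Suppose that a network with source $S_{j-1}^m$ and sink
$S_{j-1}'^m$ satisfies the first $j-1$ inequalities. Enlarge its source to $S_j^m$ by
wires leading straight to the waste. Enlarge its sink to $S_j'^m$ by wires coming
straight from new constants.

Now replace this network by an assembly of it that nearly attains the bound
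\eqref{e:defect} for $w_j$, and update $m$. By Lemma~\ref{l:mono}, the earlier
inequalities persist. The $j$-th one holds because
\[
\HH(\tau_jS_j'^m|V_j^m,J)\ge\HH(\tau_jS_j^m|V_j^m)-\HH(\tau_jS_j^m|V_j^m,J,\tau_jS_j'^m),
\]
and the last term is at most the kernel of the assembly. After step $r$, enlarge the
source and the sink to $Z^m$ and $Z'^m$.
\end{proof}

The lemma can be iterated, since $(V_j^m,J)$ determines $\sigma_jZ'^m$. At each
iteration everything constructed so far is replaced by independent copies of it.

\subsection{Approximate refinement}
Let $A,B,C,D$ be words such that some circuit leads from $AB$ to $CD$. For a flag $F$ put
\[
\mu(F):=\sum_{w\in F}\min\big(h_w(A),h_w(C)\big).
\]

\begin{proposition}\label{p:split}
Let $\eps>0$, and let $F'$ be a flag with at most $k$ windows, $k\ge1$. Suppose that for
each $i\in\Gbf$ there is a flag $F_i$ through $i$, of defect at most $\eps/k$, with
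$\mu(F')\le\mu(F_i)+\eps$. Then there are $P,P',Q,Q'\in K^\omega$ that satisfy
\eqref{e:refine} for $[A],[B],[C],[D]$ up to errors of norm $O(\eps)$, and
\[
\Ent Q+\Ent Q'\le\sum_{w\in F_0}|h_w(A)-h_w(C)|+O(\eps).
\]
The implied constants depend only on $\Gbf$ and the lengths of the four words.
\end{proposition}

The proof occupies the rest of this section. Let $\Wcal$ be the disjoint union of the
flags $F_i$. In formulas involving $w\in\Wcal$ we write $w=(\sigma,\tau)$. The notation
$w\prec i$ means that $w$ is a window of $F_i$ lying below $i$. We write
$x_w\gtrsim y_w$ if $\sum_{w\in\Wcal}(y_w-x_w)^+=O(\eps)$, and $x_w\approx y_w$ if this
holds in both directions.

Choose positive rational numbers $a_w,b_w,c_w,d_w$ with $a_w+b_w=c_w+d_w$ that
approximate $h_w(A),h_w(B),h_w(C),h_w(D)$, with total error over $\Wcal$ at most
$\eps/k$. Put $p_w:=\min(a_w,c_w)$. A family of subwords is \emph{nested} if it is
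totally ordered by inclusion.

\subsubsection{A passage from $A$ to $C$}\label{ss:passage}
Let $S_w\subset A^M$ be nested words, where $S_w$ consists of $Mp_w/a_w$ copies of $A$.
Let $V_w$ determine $\sigma A^M$. We claim that, after replacing these data by
independent copies and updating $M$, there is a network from $A^M$ to $C^M$ with the
following property. Its sink contains nested words $S'_w$, consisting of $Mp_w/c_w$
copies of $C$, such that
\begin{equation}\label{e:passage}
\frac1M\sum_{w\in\Wcal}\Big(\HH(\tau S_w|V_w)-\HH(\tau S'_w|V_w,J)\Big)^+=O(\eps/k).
\end{equation}

The families $S_w$ and $S'_w$ may be nested in different orders, so we interpolate. For
$\lambda\in[0,1]$ put
\[
t_w(\lambda):=\frac{p_w}{(1-\lambda)a_w+\lambda c_w},\qquad
S_w(\lambda):=t_w(\lambda)\big((1-\lambda)A+\lambda C\big),
\]
the latter being a formal combination. Each $1/t_w$ is affine with rational
coefficients. So there are rationals $0=\lambda_0<\dots<\lambda_r=1$ such that, on each
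closed interval $[\lambda_j,\lambda_{j+1}]$, one ordering of $\Wcal$ arranges the $t_w$ in
non-decreasing order.

Take $M$ so divisible that all $MS_w(\lambda_j)$ are words. For each $j$ they are
proportional, and we realize them as nested subwords of the largest one, or of $A^M$
and $C^M$ at the two ends. Words of equal size then coincide. Hence
Lemma~\ref{l:transfer} applies from $\lambda_j$ to $\lambda_{j+1}$, and we apply it $r$
times.

The point $t_w(\lambda)(1-\lambda,\lambda)$ moves monotonically along the line
$\alpha a_w+\gamma c_w=p_w$. So the differences $S_w(\lambda_j)-S_w(\lambda_{j+1})$ are
non-negative multiples of
\[
\Delta_w:=\frac{p_w}{a_w}A-\frac{p_w}{c_w}C,
\]
and their sum is $\Delta_w$. Regardless of $r$, the normalized losses in the window $w$
therefore add up to at most $h_w(\Delta_w)^++\eta_w|\Delta_w|$ plus an arbitrarily small
term, where $\eta_w$ is the defect. Since
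$|h_w(\Delta_w)|\le|h_w(A)-a_w|+|h_w(C)-c_w|$, this proves \eqref{e:passage}.

\subsubsection{Sorted diagrams}
Let $Z$ be one of the four words, and let $z_w$ be the rational number approximating
$h_w(Z)$. A \emph{sorted diagram on $Z$ with profile} $(q_w)$ is a pair $(Z^M,V)$ with
nested words $S_w\subset Z^M$, consisting of $Mq_w/z_w$ copies of $Z$, such that
\begin{align}
\frac1M\HH(\tau S_w|\sigma Z^M,V)&\gtrsim q_w,\label{e:sorted1}\\
\frac1M\HH(Z^M_i|V)&\le\sum_{w\prec i}q_w+O(\eps)\qquad(i\in\Gbf).\label{e:sorted2}
\end{align}
It represents the element $\frac1M[Z^M|V]$ of $K^\omega$. By the chain rule along $F_i$,
\eqref{e:sorted1} implies that \eqref{e:sorted2} is an equality up to $O(\eps)$.

\subsubsection{The image and the kernel of a long network}
Start from $x=A^M$ with nested words $S_w$ as in Section~\ref{ss:passage}. Let $R_w$ be
the complement of $S_w$ in $x$, and put $V_w=(\sigma x,R_w)$. Perform $t$ passages,
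alternately from $A$ to $C$ and back, where $t=2k-1$ or $t=2k$.

We obtain a network with constants $J$ and successive words $x=y_0,y_1,\dots,y_t=y$, which
are alternately $A^M$ and $C^M$. For every congruence $\theta$, the pair $(\theta y_l,J)$
determines $\theta y_{l+1}$. By \eqref{e:passage}, the final words $S'_w\subset y$ satisfy
\begin{equation}\label{e:lower}
\frac1M\HH(\tau S'_w|\sigma x,R_w,J)\gtrsim p_w.
\end{equation}

There is a matching upper bound. Let $\theta_0\le\theta_1\le\dots$ be the terms of $F'$.
For its $j$-th window choose $l_j\in\{2j-2,2j-1\}$ so that $y_{l_j}$ has the smaller
entropy in this window. Given $J$, reveal $\theta_1y_{l_1},\theta_2y_{l_2},\dots$ in turn.
Before step $j$ the variable $\theta_{j-1}y_{l_j}$ is already determined, and after the
last step $y$ is determined. Hence, for every $i$,
\begin{equation}\label{e:upper}
\frac1M\HH(y|J)\le\mu(F')\le\sum_{w\in F_i}p_w+O(\eps).
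\end{equation}

Put $\iota_w:=\frac1M\II(\tau x;y|\sigma x,J)$. The sum of the $\iota_w$ over $F_i$ is
$\frac1M\HH(y|J)$. By the chain rule, and because $(\tau x,J)$ determines $\tau y$,
\[
M\iota_w\ge\II(\tau R_w;y|\sigma x,J)+\HH(\tau S'_w|\sigma x,R_w,J).
\]
Comparing this with \eqref{e:lower} and \eqref{e:upper}, we find
\begin{equation}\label{e:tight}
\iota_w\approx p_w,\qquad\frac1M\II(\tau R_w;y|\sigma x,J)\approx0.
\end{equation}

The pair $(y,J)$, with the words $S'_w$, is a sorted diagram with profile $(p_w)$. Indeed,
\eqref{e:lower} gives \eqref{e:sorted1}, and
\[
\HH(y_i|J)\le\II(x_i;y|J)=M\sum_{w\prec i}\iota_w
\]
gives \eqref{e:sorted2}. Here the subscript $i$ denotes the space indexed by $i\in\Gbf$.

The two values of $t$ give one sorted diagram on $C$ and one on $A$. In the longer
network, each space of $y_{2k}$ is determined by $J$ and the corresponding space of
$y_{2k-1}$, and their entropies given $J$ differ by $O(\eps)M$. By Lemma~\ref{l:cond}(1),
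the two diagrams represent the same element $P$, up to $O(\eps)$.

The pair $(x,(y,J))$, with the words $R_w$, is a sorted diagram on $A$ with profile
$(a_w-p_w)$. Here \eqref{e:sorted1} follows from the second relation in \eqref{e:tight},
and \eqref{e:sorted2} follows from
\[
\HH(x_i|y,J)=M\sum_{w\prec i}\big(h_w(A)-\iota_w\big).
\]
Let $Q$ be the element it represents.

The same construction for the pair $(C,A)$ gives $Q'$, sorted on $C$ with profile
$(c_w-p_w)$. For the pair $(D,B)$ it gives $P'$, sorted on $B$ with profile
$(\min(b_w,d_w))$. The hypothesis on $\mu$ holds for $(D,B)$ too, since passing to this
pair adds $\HH(D)-\HH(A)$ to $\mu(F)$ for every flag $F$. The bound on $\Ent Q+\Ent Q'$ is
\eqref{e:sorted2} with $i=0$.

\subsubsection{Adding the image and the kernel}
Take independently the sorted diagram on $C$ representing $P$ and the one on $A$
representing $Q$, with a common $M$. Let $Z=C^MA^M$, and let $V$ be the pair of
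conditioning variables. If $R_w$ is non-empty, then $p_w=c_w$, so $S'_w$ is all of $C^M$.
Therefore the words $S'_w\cup R_w\subset Z$ are nested.

Apply Lemma~\ref{l:transfer} to them, with $V_w=(\sigma Z,V)$ and with the target word
$A^M$ for every window. After updating $M$, we get a network with source $Z$, constants $J$
and sink $z=A^M$ such that
\[
\frac1M\HH(\tau z|\sigma Z,V,J)\gtrsim a_w.
\]
The pair $(\sigma Z,J)$ determines $\sigma z$. Summing over $w\prec i$ and using
\eqref{e:sorted2}, we obtain
\[
\HH(z_i|V,J)\ge M\HH(A_i)-O(\eps)M\ge\HH(Z_i|V,J)-O(\eps)M.
\]
Since $(Z_i,J)$ determines $z_i$, Lemma~\ref{l:cond}(1) shows that $\frac1M[z|V,J]$ is
within $O(\eps)$ of $\frac1M[Z|V,J]=P+Q$. For $i=0$ the first inequality says that
$\II(z;V,J)=O(\eps)M$. By Lemma~\ref{l:cond}(2), the element $\frac1M[z|V,J]$ is also
within $O(\eps)$ of $[A]$. Thus $\|[A]-P-Q\|=O(\eps)$.

The same argument with $P$ on $A$ and $Q'$ on $C$ gives $\|[C]-P-Q'\|=O(\eps)$. It also
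applies to $P'$ on $B$ and $Q$ on $A$, with target $D$. Indeed, their profiles add up to
$d_w$, and $a_w>c_w$ implies $\min(b_w,d_w)=b_w$, which is the required nesting. So
$\|[D]-P'-Q\|=O(\eps)$. The equation for $[B]$ follows from $[A]+[B]=[C]+[D]$. This proves
Proposition~\ref{p:split}.\qed

\section{The lattice property}\label{s:lattice}

\subsection{Refinement in the ultrapower}

\begin{proposition}\label{p:ultra}
If $A+B=C+D$ in $K^\omega$, then \eqref{e:refine} has a solution in $K^\omega$.
\end{proposition}

\begin{proof}
By density, the four elements are represented by sequences of finite diagrams
$A_n,B_n,C_n,D_n$, and $\lim_\omega\kappa(A_n\otimes B_n,C_n\otimes D_n)=0$. For $s_n$
growing fast enough, their $s_n$-th powers are the types of a plain model. Its main gate
consists of optimal couplings.

Given $\eps$, choose a flag $F'$ with $\mu(F')$ within $\eps$ of the infimum over all flags
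in all powers. Let $k$ be its number of windows. Then choose the $F_i$ by
Corollary~\ref{c:flags}, with $\eta=\eps/k$. On a common power,
Proposition~\ref{p:split} solves \eqref{e:refine} up to $O(\eps)$. These approximate
solutions are bounded by \eqref{e:norm}, so the diagonal argument gives an exact one.
\end{proof}

Applying the proposition to a hypothetical sequence of counterexamples gives the following.

\begin{corollary}\label{c:stable}
For every $\Gbf$ and $\eps>0$ there is $\delta>0$ with the following property. If
$A,B,C,D\in\Prob[\Gbf]$ have norms at most $1$ and $\|A+B-C-D\|\le\delta$, then
\eqref{e:refine} has a solution in $\Prob[\Gbf]$ up to errors of norm at most $\eps$.
\end{corollary}

\subsection{Descent to the tropical cone}

\begin{proof}[Proof of Theorem~\ref{t:lattice}]
First, $K^\omega$ has the interpolation property. Suppose that $E$ and $E'$ are common
summands of $A$ and $C$, and refine
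\[
(A-E)+(C-E')=(A-E')+(C-E)
\]
as in \eqref{e:refine}. Then $E'':=E+Q=E'+Q'$ is a common summand of $A$ and $C$ that
dominates both $E$ and $E'$.

Now let $A,C\in K$, and let $m$ be the supremum of the entropies of their common summands
in $K^\omega$. A common summand $E$ of entropy $m$ is the greatest one. Indeed, in the
notation above $\Ent(E''-E)=0$, so $E=E''\ge E'$.

Choose $E_n\in K$ such that $\Ent E_n\to m$ and the distances of $A-E_n$ and $C-E_n$ to
$K$ tend to zero. Every subsequence of $(E_n)$ defines a common summand of entropy $m$ in
$K^\omega$. So all subsequences define the same element, which means that $(E_n)$ is a
Cauchy sequence. Let $E\in K$ be its limit. Since $K$ is closed, the orders of $K$ and
$K^\omega$ agree on $K$. Hence $E$ is the greatest common summand of $A$ and $C$ in $K$.
This proves (1).

A cone in which infima exist is the positive cone of the vector lattice $K-K$. Claim (2) is
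the Riesz decomposition property of this lattice.

The lattice norm $x\mapsto\Ent|x|$ on $K-K$ is additive on $K$. It is also complete. Indeed,
by \eqref{e:norm} a series in $K$ with summable entropies converges in $\mathbf B$, and its
tails lie in $K$ and have entropies tending to zero. A general absolutely convergent series
is a difference of two such series. Kakutani's theorem \cite{Kak41} states that a Banach
lattice whose norm is additive on the positive cone is isometrically lattice isomorphic to
some $L^1(\nu)$. This proves (3).
\end{proof}

\subsection{Collections of random variables}
Let $\Gbf$ be the full category of non-empty subsets $S\subset\{1,\dots,l\}$. The function
$\sum_SH\big(X_S\,|\,(X_j)_{j\in S}\big)$ is non-negative, additive and Lipschitz. It also
bounds the distance from $X$ to the diagram generated by $X_1,\dots,X_l$. Its zero set in
$K$ is therefore a face, and this face is the closure of the set of classes of $l$-tuples of
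random variables. A face contains all summands of its elements, so
Theorems~\ref{t:lattice} and~\ref{t:primes} hold within it. The entropic cone is the closure
of the image of this lattice cone under the entropy map.

\section{Prime decomposition of finite diagrams}\label{s:primes}

Let $\Xcal$ be a finite diagram, and let $\Sigma$ be the set of atoms of its initial space.
We will bound the dimension of the span of the summands of $[\Xcal]$.

\subsection{Letterwise congruences}
Fix a decomposition $[\Xcal]=E_0+\dots+E_r$ in $K$. As in Proposition~\ref{p:ultra}, it is
represented by a model with types $T=(\Xcal^{s_n})$ and $E_0,\dots,E_r$, and with a main gate
$T\to E_0\cdots E_r$. We add as further gates all sequences of permutations of the $Ms_n$
letters of $T^M$, for all $M$, and call the result a \emph{permutation model}. A power of it
becomes a permutation model when the missing permutation gates are added.

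Call $\theta$ \emph{letterwise} if $\theta T$ is obtained by applying a fixed partition $\pi$ of
$\Sigma$ to every letter. We then write $\theta T=\pi T$. A letterwise family compatible with
the main gate is a congruence. The proof of the next lemma uses the device of revealing a
small random set of coordinates, cf.~\cite{Mon08}.

\begin{lemma}\label{l:letter}
In a permutation model, the family $\theta$ in Theorem~\ref{t:minmax} can be chosen letterwise.
\end{lemma}

\begin{proof}
We use the notation of Section~\ref{s:minmax}, and $o(1)$ refers to $\delta\to0$. Put
$\bar h:=\HH(T|\tau T)+u(T)$.

Let $W$ be a $\delta$-good state on $T^M$, with $M$ even. Let $V$ be a $\delta$-good state on
$T^{MN}$, with $N\ge1/\delta$, so good that Lemma~\ref{l:key} applies with $\eps=\delta$.
Appending a permutation gate to a state gives an equally good state. Hence the bound
\[
\II(T^{MN};V|W^N)\le2\delta MN
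\]
holds however the letters of $V$ are permuted, even for the worst permutation at each $n$.
Likewise, after any permutation, $V$ and $W^N$ are $2\delta$-states on the first half of the
letters.

Fix a large $n$ at which the finitely many normalized entropies used below, including these
worst cases, are within $\delta$ of their limits. Let $\xi=(\xi_1,\dots,\xi_\ell)$ be the
$\ell=MNs_n$ letters. Attach $V$ and $W^N$ to $\xi$, conditionally independently, through two
independent uniform permutations. Denote the results, with the permutations included, by
$\tilde V$ and $\tilde W$. For $\Gamma$ equal to $\tilde V$, $\tilde W$ or $(\tilde V,\tilde W)$, the
preceding remarks and \eqref{e:state} give
\[
H(\xi|\Gamma)=\ell(\bar h+o(1)),\qquad
H(\xi_1,\dots,\xi_{\ell/2}|\Gamma)\le\frac\ell2(\bar h+o(1)).
\]
By symmetry, $H(\xi_j|\xi_1,\dots,\xi_{j-1},\Gamma)$ is non-increasing in $j$. So it equals
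$\bar h+o(1)$ uniformly for $\beta\ell\le j\le\ell/2$, provided that $\beta\to0$ slowly enough.

Let $\Lambda,\Lambda'$ be independent uniform subsets of $\{2,\dots,\ell\}$ of size
$\lceil\beta\ell\rceil$. Let $p$ be the conditional law of $\xi_1$ given
$(\tilde V,\Lambda,\xi_\Lambda)$, and let $p'$ be its conditional law given
$(\tilde W,\Lambda',\xi_{\Lambda'})$. The entropy of $\xi_1$ given either set of data, or both,
is $\bar h+o(1)$. By Pinsker's inequality, $\mathbb E\|p-p'\|_1=o(1)$.

Next, $p'$ involves only the one copy of $W$ whose block contains $\xi_1$. Let $\xi'$ list the
values, without their positions in $\xi$, of the other $\ell/N-1$ letters of this block. Then
\[
I(p;p'|\xi_1)\le I(\xi_2,\dots,\xi_\ell;\xi').
\]
The list $\xi'$ depends on $\xi_2,\dots,\xi_\ell$ only through their empirical distribution. So
the right-hand side is the difference of the entropies of the multinomial distributions with
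$\ell-1$ and $\ell-\ell/N$ trials. As $\ell\to\infty$, this difference tends to
$\frac{|\Sigma|-1}2\ln\frac N{N-1}$. Taking $n$ large, we get $I(p;p'|\xi_1)=o(1)$.

Let $\delta\to0$ along a sequence for which $(\xi_1,p,p')$ converges in law. In the limit, $p$
and $p'$ are equal and are independent given $\xi_1$. Hence $p$ is a function of $\xi_1$. Let
$\pi$ be the partition of $\Sigma$ into its level sets. The property that $p$ is the conditional
law of $\xi_1$ given $p$ passes to the limit. Therefore
\[
\bar h=H(\xi_1|\pi\xi_1),\qquad H(\pi\xi_1|\tilde W,\Lambda',\xi_{\Lambda'})=o(1).
\]
Revealing $\lceil\beta\ell\rceil$ letters costs $o(\ell)$, so $H(\pi\xi|\tilde W)=o(\ell)$. We have
found $\delta$-good states $W$, with $\delta\to0$, such that
\[
\HH(\pi T^M|W)=o(M),\qquad\II(T^M;W)=\HH(\pi T^M)+o(M).
\]

Use these states for $U=T$ in the proof of Theorem~\ref{t:minmax}. Then
$\HH(\pi T^L|V_T,\zeta)$ and $\HH(V_T|\pi T^L,\zeta)$ are both $o(L)$, and we include these two
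entropies in the error $a(\zeta)$. The resulting $\theta T$ and $\pi T$ determine each other, so
we may take them to be equal.
\end{proof}

\subsection{The dimension bound}

\begin{proof}[Proof of Theorem~\ref{t:primes}]
Call a partition of $\Sigma$ \emph{visible} if it comes from a letterwise congruence. The trivial
partition and the partitions defined by the spaces of $\Xcal$ are visible. Visible partitions
remain visible in powers. Choose a permutation model for the given decomposition with the
largest number of visible partitions.

If $\tau T$ determines $\sigma T$ for two congruences, then $\sigma\le\tau$. Indeed, the $E_j$ are
independent, so
\[
\HH(\sigma E_j|\tau E_j)=\HH(\sigma E_j|\tau E_0,\dots,\tau E_r)=\HH(\sigma E_j|\tau T)=0.
\]
Thus a maximal chain of visible partitions through the partition of the $i$-th space gives a
flag $F_i$ through $i$, with at most $|\Sigma|-1$ windows.

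Let $(\sigma,\tau)$ be one of these windows, and let $\theta$ be given by Lemma~\ref{l:letter}. Its
partition is visible, by the choice of the model. By maximality of the chain, it is the partition
of $\sigma$ or of $\tau$. So $Z\mapsto\HH(\tau Z|\theta Z)$ is either $h_w$ or zero. By
Theorem~\ref{t:minmax}, every $F_i$ has defect zero.

Apply Proposition~\ref{p:split} to arbitrary words $A,C$, with $B=C$ and $D=A$. For $F'$ take the
flag $F_i$ with the least value of $\mu$. Letting $\eps\to0$ and using \eqref{e:norm}, we get
\[
\big\|[A]-[C]\big\|\le\size\sum_{w\in F_0}|h_w(A)-h_w(C)|.
\]
By homogeneity and continuity, for all real $\lambda_j$,
\[
\Big\|\sum_j\lambda_jE_j\Big\|\le\size\sum_{w\in F_0}\Big|\sum_j\lambda_jh_w(E_j)\Big|.
\]
Hence $E_0,\dots,E_r$ span a space of dimension at most $|\Sigma|-1$.

Any finitely many summands of $[\Xcal]$ occur, after rescaling, in one decomposition of $[\Xcal]$.
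So the span of all summands has dimension at most $|\Sigma|-1$. By Theorem~\ref{t:lattice}, this
span is the ideal generated by a non-negative function in $L^1(\nu)$. Being finite-dimensional, it
is lattice isomorphic to a coordinate space with the coordinatewise order. Its normalized
coordinate vectors are primes, and $[\Xcal]$ is a positive combination of them. Any prime that
occurs in a decomposition of $[\Xcal]$ lies in this ideal, and so is one of these vectors. This
proves existence and uniqueness.
\end{proof}

To see that the bound is sharp, let $\Xcal$ be a chain of $|\Sigma|-1$ distinct non-trivial
partitions of $\Sigma$, starting from the partition into points. By \cite[Section~6]{MP19a}, its
class is an interior point of a simplicial cone of dimension $|\Sigma|-1$, so it involves exactly
$|\Sigma|-1$ primes.

\end{document}
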